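# Off-Policy Inference at All Horizons Simultaneously under Irregular, Outcome-Dependent Observation Times

Claude

*Autonomous unpublished manuscript*

**Abstract.** For decisions made at irregular, outcome-dependent times, Chen, Lu, Yang and Bandyopadhyay (2024) proved asymptotic normality of estimated policy values at one fixed discount factor. We prove a Gaussian limit for the whole curve of expected reward against calendar time, uniformly over the half-line. From $N$ transitions, one confidence band then covers every finite horizon, every discount factor, every decreasing integrable discount function and the long-run average, at rate $N^{-1/2}$ with no logarithmic loss. This holds for both cumulative and integrated reward. The estimator is efficient for stationary or long trajectories. It needs no model for the visit process, no eigenvalue condition, and half the earlier smoothness of the transition law. Unbounded horizons require the target policy to induce an indecomposable chain, and we show that this condition cannot be dropped.

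## 1 Introduction

The value of a dynamic policy depends on how rewards at different times are weighted. Work on off-policy evaluation falls accordingly into three groups: (a) discounted, (b) long-run average and (c) finite-horizon. In the first, Shi et al. (2022) proved asymptotic normality of a sieve estimator, Kallus and Uehara (2022) found and attained the efficiency bound, and Shi et al. (2021) and Wang et al. (2023) gave further efficient estimators. Liao et al. (2021) treat the second, and Li and Jiang (2026) is a recent contribution to the third. Each of these results fixes the weighting in advance.

Chen et al. (2024) extended the discounted theory to visits whose timing is random and depends on the subject's condition, as in dental records. Their Theorems 1 and 2 give asymptotic normality for the reward accumulated at visits. Their Theorem 3 does so for the reward integrated over time, under a Cox model for the gaps between visits. All three concern a single discount factor $\gamma$. All three assume an eigenvalue condition, their (A5), and their tuning conditions force a Hölder exponent above $d+1$, where $d$ is the dimension of the state.

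A single discount factor is restrictive for two reasons. A patient and an insurer may care about two years, ten years or a lifetime, and separate intervals lose their validity if the weighting is chosen after seeing the data. Also, a horizon in calendar time is not a fixed number of decisions, so stagewise finite-horizon methods do not apply directly.

Our main contribution is a functional central limit theorem for the expected reward up to time $t$, uniform over $0\le t<\infty$, together with a valid bootstrap band. A discounted value is one linear functional of this curve, and the long-run average is its limiting slope. To our knowledge no such result is available for off-policy evaluation with continuous states. The closest work concerns the renewal function of independent gaps (Grübel and Pitts, 1993) and semi-Markov models with finitely many states (Dabrowska, 1995; Trevezas et al., 2026). There the transition law itself can be estimated at the parametric rate, which is not so here.

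Our second contribution is to obtain this conclusion without (A5), without a visit model, and with smoothness only above $(d+1)/2$. For a single functional such relaxations have precedents: see Chen and Qi (2022) and Wang et al. (2023) on the eigenvalue condition, and Hirshberg and Wager (2021) and Mou et al. (2023) on smoothness in one-stage problems. For integrated reward, we replace the Cox model by smoothness of the mean reward in all its arguments.

The estimator solves a Bellman equation at complex discount factors and inverts the Laplace transform. Combining exponential values to obtain other discount functions appears in Fedus et al. (2019). Truncated Laplace inversion was analysed by den Boer and Mandjes (2017), whose bound loses a logarithm. Our sequential weights adapt the decorrelation recursion of Deshpande et al. (2018), and their repeated correction is in the spirit of Shi et al. (2021).

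Section 2 gives the notation and assumptions. Sections 3 and 4 treat cumulative and integrated reward, and Section 5 discusses limitations. All proofs are in the Supplementary Material.

## 2 Value curves under irregular observation times

### 2.1 Notation and value curves

A subject is seen at times $0=T_0<T_1<\cdots$. At $T_k$ we record a state $S_k\in\mathbb R^d$, the preceding gap $X_k$, and an action $A_k$ from a finite set $\mathbb A$. The reward $R(T_{k+1})$ is recorded at the next visit. Put $Y_k=(S_k,X_k)$ and $W_k=(Y_k,A_k)$. Under $E^\pi$, $Y_0$ has a given law $\mathcal G$ and actions follow a given policy $\pi(a\mid y)$. For a function $q(y,a)$ write
$$q^\pi(y)=\sum_a\pi(a\mid y)q(y,a),\qquad \mathcal Gq=\int q^\pi\,d\mathcal G .$$

The cumulative and integrated value curves are
$$H(t)=E^\pi\sum_{k\ge1}R(T_k)1\{T_k\le t\},\qquad H_{\mathcal I}(t)=E^\pi\int_0^tR(u)\,du .$$
Fix $\sigma\ge0$; the main case is $\sigma=0$. A *discount function* is a function $g$ on $[0,\infty)$ that vanishes at infinity and has $\int(1+t)e^{\sigma t}|dg(t)|<\infty$. Its value is
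$$V(g)=E^\pi\sum_{k\ge1}g(T_k)R(T_k)=H[g],\qquad\text{where } F[g]=-\int F\,dg .$$
Likewise $V_{\mathcal I}(g)=H_{\mathcal I}[g]$. For $g(t)=\gamma^t$ we write $V_\gamma$ and $V_{\mathcal I,\gamma}$. These are the two values of Chen et al. (2024).

Let $C[0,\infty]$ be the continuous functions with a finite limit at infinity. We measure errors in the following separable Banach spaces.

- $\mathbb B_0$ consists of the functions $F(t)=F_1t+F_2(t)$ with $F_1\in\mathbb R$ and $F_2\in C[0,\infty]$, and $\|F\|_0=|F_1|+\sup_t|F_2(t)|$.
- For $\sigma>0$, $\mathbb B_\sigma$ consists of the $F$ with $e^{-\sigma t}F(t)\in C[0,\infty]$, and $\|F\|_\sigma=\sup_te^{-\sigma t}|F(t)|$.

Then
$$|F[g]|\le\|F\|_0\max\Big\{\Big|\int g\,dt\Big|,\int|dg|\Big\},\qquad |F[g]|\le\|F\|_\sigma\int e^{\sigma t}|dg|\quad(\sigma>0).\tag{1}$$

*Remark 1.* An error of at most $\epsilon$ in $\mathbb B_0$ gives an error of at most $2\epsilon$ for each of the following, simultaneously: $(1-\gamma)V_\gamma$ for all $\gamma\in(0,1)$; $H(t)/(1+t)$ and $H(t+1)-H(t)$ for all $t$; and the long-run average $\lim H(t)/t$.

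### 2.2 Assumptions

The data are $n$ independent trajectories of nonrandom lengths. List their transitions, one trajectory after another, as $O_i=(W_i,Y_i',R_i)$ for $1\le i\le N$. Here $Y_i'=(S_i',X_i')$ is the next state and gap. Limits are taken as $N\to\infty$, with $n$ bounded or not. Positive constants $c,C$ may change from line to line.

In statements about distance or smoothness, gaps are measured on the scale $1-e^{-x}$. Densities refer to the original scale. We assume that $Y_k$ lies in a compact set $\mathbb Y\subset\mathbb R^d\times[0,\infty]$, and put $\mathbb W=\mathbb Y\times\mathbb A$.

Let $\mathbb H^\beta$ be the complex functions on $\mathbb W$ that are, for each action, restrictions of Sobolev functions of order $\beta$ on $\mathbb R^{d+1}$. For $\beta>(d+1)/2$ this is a reproducing kernel Hilbert space and an algebra. Its unit ball is uniformly Hölder continuous and relatively compact in the spaces of lower order. Fix $\beta>\beta_1>(d+1)/2$, and let $\mathbb H_1=\mathbb H^{\beta_1}$, normed so that $\|q\|_\infty\le\|q\|$.

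**(B1)** Rewards are bounded. Given the past and $W_i=w$, the law of $(Y_i',R_i)$ depends only on $w$. Observed actions follow a fixed, unknown Markov policy.

**(B2)** $Y'$ has a conditional density $p(y';w)$. With $\rho(x';w)=\int E(R\mid w,s',x')\,p(s',x';w)\,ds'$,
$$\|p(y';\cdot)\|_{\mathbb H^\beta}+\|\rho(x';\cdot)\|_{\mathbb H^\beta}\le Ce^{-cx'} .$$

**(B3)** The observed chain $W_k$ converges in total variation to an invariant law $\mu$ from $\mu$-almost every starting point. Its initial law lies between $c\mu$ and $C\mu$. Every ball of radius $h\le1$ centred in $\mathbb W$ has $\mu$-mass at least $ch^C$.

**(B4)** Write $\|\cdot\|_\mu$ for the $L^2(\mu)$ norm. For $q\in\mathbb H_1$,
$$\int e^{cx}|q^\pi(y)|\,\|p(y;\cdot)\|_{\mathbb H^\beta}\,dy\le C\|q\|_\mu .$$
Moreover, for some $\theta\in[0,1/2)$,
$$\sup\{|\mathcal Gq|:\|q\|_\mu^2+\|q\|^2/M\le1\}\asymp M^\theta\qquad(M\to\infty).$$

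**(B5)** (Needed only if $\sigma=0$.) Any two nonempty closed subsets of $\mathbb W$ that are absorbing under $\pi$ intersect.

*Remark 2.* The spline analysis that Chen et al. (2024) take from Shi et al. (2022) works on a compact rectangle. It assumes an ergodic chain whose invariant and initial densities are bounded above and below. In that setting (B3) and (B4) hold if the behavior policy is bounded away from zero. One has $\theta=0$ if $\mathcal G$ has a square-integrable density. For a point mass, Sobolev interpolation and a rescaled bump function give $\theta=(d+1)/(4\beta_1)$. Assumption (B2) corresponds to their (A3), with half the smoothness and imposed for all discount factors at once. Assumption (B5) holds if the target chain has a unique invariant law.

## 3 Policy evaluation based on the cumulative reward curve

### 3.1 A Bellman equation at complex discount factors

Write $\gamma=e^{-z}$ and let $z$ be complex. The usual Bellman operator is
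$$K_zq(w)=E\{e^{-zX'}q^\pi(Y')\mid W=w\}.$$
Since $I-K_0$ is singular, we pass to a relative value function, as in average-reward dynamic programming. Define
$$\Phi_iq=q(W_i),\qquad \Psi_i(z)q=e^{-zX_i'}q^\pi(Y_i')-\mathcal Gq\int_0^{X_i'}e^{-zx}dx,\qquad R_i(z)=e^{-zX_i'}R_i .$$
Let $P_zq$ and $\rho_z$ be the conditional means of $\Psi_i(z)q$ and $R_i(z)$ given $W_i$. The modified Bellman equation and its target are
$$f_z=\rho_z+P_zf_z,\qquad\Theta(z)=\mathcal Gf_z .\tag{2}$$
Let $\mathbb D$ be the half-plane $\operatorname{Re}z\ge\sigma$, together with a small disc $|z|\le\varrho$ if $\sigma=0$.

**Lemma 1.** *Assume (B1)–(B4), and (B5) if $\sigma=0$. For small $\varrho>0$, $(I-P_z)^{-1}$ is analytic near $\mathbb D$ and bounded on $\mathbb D$. For $\operatorname{Re}z>0$,*
$$\int_0^\infty e^{-zt}\,dH(t)=(1+1/z)\,\Theta(z).$$

For $L\ge1$ define the truncated inversion
$$\mathcal L_LF(t)=\frac1{2\pi\mathrm i}\int_{\sigma-\mathrm iL}^{\sigma+\mathrm iL}e^{zt}\,\frac{1+z}{z^2}\,F(z)\,dz .$$
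If $\sigma=0$, the path passes the origin on a small arc to its right. Let $\Gamma_L$ be the vertical segment, together with the circle $|z|=\varrho$ if $\sigma=0$.

**Lemma 2.** *If $F$ is analytic near the segment, and near the disc when $\sigma=0$, then*
$$\|\mathcal L_LF\|_\sigma\le C\int_{\Gamma_L}|F(z)|\frac{|dz|}{1+|z|}.\tag{3}$$
*Under the conditions of Lemma 1, $\|\mathcal L_L\Theta-H\|_\sigma\le CL^{-1/2}$.*

### 3.2 Estimation by sequential balancing

Let $n_0=\lceil N^{1/2}\rceil$ and $m=N^{1/8}$, and let $J$ be the largest integer with $2^{J+1}n_0\le N$. The first $n_0$ transitions form a pilot sample, and the next $n_0$ are discarded. The rest form blocks $B_j=(2^jn_0,2^{j+1}n_0]$ for $1\le j<J$, and $B_J=(2^Jn_0,N]$. Put $n_j=|B_j|$ and $N'=N-2n_0$. An unqualified sum over $i$ runs over $B_1\cup\dots\cup B_J$.

We write linear functionals as row vectors, use $*$ for adjoints, and often suppress $z$. The pilot is a ridge estimate:
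$$\mathsf A=\Big(I+\frac m{n_0}\sum_{i\le n_0}\Phi_i^*\Phi_i\Big)^{-1},\qquad
\widehat P=\frac m{n_0}\mathsf A\sum_{i\le n_0}\Phi_i^*\Psi_i,\qquad
\widehat f=(I-\widehat P)^{-1}\frac m{n_0}\mathsf A\sum_{i\le n_0}\Phi_i^*R_i(z).$$

Start from $\widehat\nu_1=\mathcal G(I-\widehat P)^{-1}$. In block $j$, set $D=0$ at the start and compute
$$v_i=D_{i-1}\mathsf A\Phi_i^*,\qquad D_i=D_{i-1}+\widehat\nu_j-v_i\Phi_i\qquad(i\in B_j).\tag{4}$$
Thus $D_i$ records how far the weighted sample falls short of the target $\widehat\nu_j$. Each weight $v_i$ is fixed before the outcome of its own transition is seen. At the end of the block, update the target:
$$\widehat\nu_{j+1}=\Big\{\mathcal G+\frac1{n_j}\sum_{i\in B_j}v_i(\Psi_i-\Phi_i\widehat P)\Big\}(I-\widehat P)^{-1}.\tag{5}$$

With $\widehat\delta_i=R_i(z)+(\Psi_i-\Phi_i)\widehat f$, the estimators are
$$\widehat\Theta(z)=\mathcal G\widehat f+\frac1{N'}\sum_iv_i\widehat\delta_i,\qquad \widehat H=\mathcal L_{N^2}\widehat\Theta,\qquad\widehat V(g)=\widehat H[g].\tag{6}$$
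For the bootstrap, draw independent standard normal $\varepsilon_i$ and put
$$H^\flat=\mathcal L_{N^2}\Big(\frac1{N'}\sum_i\varepsilon_iv_i\widehat\delta_i\Big).$$
Both curves are real, by conjugate symmetry. They are set to zero if $I-\widehat P$ is singular somewhere on the segment. Given the data, let $\widehat c_\alpha$ be the $(1-\alpha)$-quantile of $\|H^\flat\|_\sigma$, and let $\widehat s_\gamma$ be the standard deviation of $H^\flat[\gamma^t]$.

### 3.3 Asymptotic properties

For real $\gamma$, let $Q_\gamma$ be the discounted action-value function and
$$\delta_\gamma=\gamma^{X'}\{R+Q_\gamma^\pi(Y')\}-Q_\gamma(W).$$
When $\theta=0$, let $\omega^\gamma$ be the $\mu$-density of $\sum_{k\ge0}E^\pi[\gamma^{T_k}1\{W_k\in\cdot\}]$, and put $\varphi_\gamma=\omega^\gamma(W)\delta_\gamma$. The symbol $E_\mu$ denotes expectation over one transition with $W\sim\mu$.

**Theorem 1.** *Assume (B1)–(B4), and (B5) if $\sigma=0$.*

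*(i) $\|\widehat H-H\|_\sigma=O_p(N^{\theta-1/2})$.*

*(ii) Suppose $E(\delta_\gamma^2\mid W)\ge c$ for some $\gamma\in(0,e^{-\sigma})$. Then $(\widehat V_\gamma-V_\gamma)/\widehat s_\gamma\to N(0,1)$ in distribution, and*
$$\Pr\{\|\widehat H-H\|_\sigma\le\widehat c_\alpha\}\to1-\alpha .$$
*By (1), this event gives confidence intervals for all $V(g)$ at once.*

*(iii) Suppose $\theta=0$, and either the trajectories start from $\mu$ or $n/N\to0$. Then*
$$N^{1/2}(\widehat H-H)\to\mathbb G\quad\text{in distribution in }\mathbb B_\sigma,$$
*where $\mathbb G$ is the centred Gaussian element determined by*
$$E\,\mathbb G[\gamma_1^t]\,\mathbb G[\gamma_2^t]=E_\mu\varphi_{\gamma_1}\varphi_{\gamma_2}\qquad(0<\gamma_1,\gamma_2<e^{-\sigma}).$$
*Every $\widehat H(t)$ and every such $\widehat V_\gamma$ is asymptotically efficient in the model with unrestricted transition law.*

The first assertion in (ii) is the conclusion of Theorems 1 and 2 of Chen et al. (2024), for our estimator. Taking $0<\sigma<\log(1/\gamma)$ gives it, and a band over any bounded range of horizons, without (B5).

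Without (B5), no estimator is locally uniformly root-$N$ consistent once the effective horizon $1/z$ is of larger order than $N^{1/2}$.

**Proposition 1.** *Suppose (B1)–(B4) hold and (B5) fails. There are a reward satisfying (B2), a law $\mathcal G$ with $\theta=0$, and a point $w_2$ with the following property. For every $N$, every $z\in(0,1]$ and every estimator $\widetilde V$,*
$$\Pr\big\{z|\widetilde V-V_{e^{-z}}|\ge c\min(1,1/(Nz))\big\}\ge1/4$$
*under at least one of the transition densities $p$ and $(1-\frac1{2N})p+\frac1{2N}p(\cdot\,;w_2)$.*

## 4 Policy evaluation based on the integrated reward curve

The reward between visits must now be inferred from the reward at visits. Let $U=(W,S',X')$ if the next state is drawn before the gap, which is Scheme 1 of Chen et al. (2024). Let $U=(W,X')$ if it is drawn afterwards, which is their Scheme 2.

Write $U^x$ for $U$ with $X'$ replaced by $x$. Put $r(U)=E(R\mid U)$, and let $\lambda(U^x)$ be the hazard of $X'$ at $x$ given the other coordinates of $U$. Let $\mathbb U$ be a compact set that contains $U^x$ for all $0\le x\le X'$. Let $\mathbb H_2$ be the restriction to $\mathbb U$ of $\mathbb H^\beta\otimes\mathbb H'$, normed so that $\|u\|_\infty\le\|u\|$. Here $\mathbb H'$ is a Sobolev space in the coordinates of $U$ other than $W$, of order above half their number.

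**(B6)** Given the past, the other coordinates of $U_k$, and $X_{k+1}>x$, the mean of the bounded reward $R(T_k+x)$ is $r(U_k^x)$. Moreover $r\in\mathbb H_2$, and $\lambda\ge c$ wherever the survival probability is positive. When $W\sim\mu$, the law of $U$ satisfies the ball condition of (B3) on $\mathbb U$.

The first sentence is the visiting-at-random condition that underlies inverse-intensity weighting. On a rectangle, $r\in\mathbb H_2$ holds for suitable orders if $r$ is Hölder with exponent above $d+1$. No form is assumed for $\lambda$, and it need not be continuous in time.

We now solve for the pair of action-value function and mean reward. For $f=(q,u)\in\mathbb H_1\oplus\mathbb H_2$, redefine $\mathcal Gf=\mathcal Gq$ and
$$\Phi_if=\binom{q(W_i)}{u(U_i)},\qquad
\Psi_i(z)f=\binom{e^{-zX_i'}q^\pi(Y_i')+\int_0^{X_i'}e^{-zx}\{u(U_i^x)-\mathcal Gq\}dx}{0},\qquad R_i(z)=\binom0{R_i}.$$
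Let $P_zf$ again be the conditional mean of $\Psi_i(z)f$ given $W_i$, and put $\rho_z=(0,r)$. Lemmas 1 and 2 then hold for $H_{\mathcal I}$. Formulas (4)–(6), in which $v_i=(v_{i1},v_{i2})$ now has two entries, define $\widehat H_{\mathcal I}$ and its bootstrap version. The hazard is never estimated.

With $Q_{\mathcal I,\gamma}$ the action-value function for integrated reward, put
$$\delta_{\mathcal I,\gamma}=\int_0^{X'}\gamma^xr(U^x)\,dx+\gamma^{X'}Q^\pi_{\mathcal I,\gamma}(Y')-Q_{\mathcal I,\gamma}(W),$$
$$\varphi_{\mathcal I,\gamma}=\omega^\gamma(W)\Big[\delta_{\mathcal I,\gamma}+\frac{\gamma^{X'}\{R-r(U)\}}{\lambda(U)}\Big].$$

**Theorem 2.** *Assume (B1)–(B4) with $\theta=0$, assume (B6), and assume (B5) if $\sigma=0$. Then all parts of Theorem 1 hold for $\widehat H_{\mathcal I}$ and $H_{\mathcal I}$, with $E(\delta_{\mathcal I,\gamma}\mid U)$ in place of $\delta_\gamma$ in (ii) and $\varphi_{\mathcal I,\gamma}$ in place of $\varphi_\gamma$ in (iii).*

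## 5 Discussion

The weighting of time need not be fixed before a policy is evaluated: all weightings can be covered at the rate available for one. The results are asymptotic, and we report no numerical study.

The theorems assume that gaps have a density with an exponential tail. The bands for a fixed starting point ($\theta>0$) cover only cumulative reward. Theorem 2 also does not contain every case of Theorem 3 of Chen et al. (2024). A correct Cox model allows the mean reward to be rough in the next state, and may permit a smaller variance.

When (B5) fails, we do not know whether root-$N$ inference is possible for all horizons of smaller order than $N^{1/2}$.

# Supplementary Material

## A Proofs of the lemmas and theorems

We use the two-component notation of Section 4. For cumulative reward, delete the second component and use the definitions of Section 3.1. Write $\rho_{z,1}$ for the first component of $\rho_z$, and $\|f\|_\infty$ for the supremum of $|\Phi f|$ over all possible arguments. Put
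$$\Sigma=E_\mu\Phi^*\Phi,\qquad\|f\|_\mu^2=f^*\Sigma f,\qquad\|\ell\|_*=\sup\{|\ell f|:\|f\|_\mu^2+\|f\|^2/N\le1\}.$$

For small $\varrho$ and $\operatorname{Re}z\ge-3\varrho$, (B2) gives
$$|\Psi_if|+|\Phi_iP_zf|\le\Lambda_i\|f\|_\infty,\qquad|R_i(z)|\le\Lambda_i,\qquad E(\Lambda_i^{32}\mid W_i)\le C,\tag{A.1}$$
where $\Lambda_i=Ce^{4\varrho X_i'}$.

### A.1 Proof of Lemmas 1–2

**Proof of Lemma 1.**

*Step 1. Compactness and decay.* Write $P_z(q,u)=(P_z^{(1)}q+P_z^{(2)}u,0)$. Then $P^{(1)}_z=\int_0^\infty e^{-zx}\Pi(x)\,dx$, where
$$\Pi(x)q=\int p(s,x;\cdot)\,q^\pi(s,x)\,ds-\Pr(X'>x\mid W=\cdot)\,\mathcal Gq .$$
This is an integral of rank-one operators, so by (B2) its Hilbert–Schmidt norm is at most $Ce^{-cx}$. For cumulative reward, $\rho_z=\int e^{-zx}\rho(x;\cdot)\,dx$.

Let $\mathrm{ev}_{s',x}$ denote evaluation on $\mathbb H'$. Since $\mathbb H^\beta$ is an algebra,
$$\|P_z^{(2)}u\|_{\mathbb H^\beta}\le C\|u\|\int e^{-cx'}\Big\|\int_0^{x'}e^{-zx}\,\mathrm{ev}_{s',x}\,dx\Big\|\,dy' .$$
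Hence $P_z$ is compact and analytic on $\operatorname{Re}z>-3\varrho$. Put $\tau(z)=\|P_z\|+\|\rho_{z,1}\|$. The Riemann–Lebesgue lemma and Plancherel's theorem in Hilbert space give
$$\tau(z)\to0\ \text{ as }|z|\to\infty,\ \operatorname{Re}z\ge0;\qquad\int\tau(\sigma'+\mathrm i\xi)^2\,d\xi<\infty\ \text{ for }\sigma'\ge0.\tag{A.2}$$

*Step 2. Invertibility.* By the Fredholm alternative it suffices to show that $q=P^{(1)}_zq$ implies $q=0$. For $z\ne0$, put $Q=q+\mathcal Gq/z$. Then
$$(I-K_z)Q=(I-P_z^{(1)})q,\qquad\mathcal GQ=(1+1/z)\,\mathcal Gq.\tag{A.3}$$
So for $\operatorname{Re}z\ge0$ and $z\ne0$, we need only exclude $Q=K_zQ$ with $\max|Q|=1$.

At any $w$ with $|Q(w)|=1$, we must have $e^{-zX'}Q(W')=Q(w)$ almost surely, where $W'$ is the next point under $\pi$. This forces $\operatorname{Re}z=0$. As $X'$ has a density, $Q$ then takes uncountably many values $\zeta$ of modulus one. For each of them, the set $\{y:e^{-zx}Q^\pi(y)=\zeta\}$ carries one of the densities $p(\cdot\,;w')$, so it has positive Lebesgue measure. These sets are disjoint, which is impossible.

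For $z=0$ we may take $q$ real, and
$$q-K_0q+E(X'\mid W=\cdot)\,\mathcal Gq=0 .$$
Evaluating at a maximum and at a minimum of $q$ gives $\mathcal Gq=0$. Then $q=K_0q$, so the sets of maximizers and of minimizers are closed and absorbing. By (B5) they meet. Hence $q$ is constant, and therefore zero.

Invertibility is an open condition. Together with (A.2), this gives the first assertion.

*Step 3. The transform.* For $\operatorname{Re}z>0$, $K_z$ is a strict contraction in the supremum norm, because $X'$ has a bounded density. Summing over visits gives $\int e^{-zt}dH=\mathcal G(I-K_z)^{-1}\rho_z$. By (B6), the same holds for $H_{\mathcal I}$ with $P_z^{(2)}r$ in place of $\rho_z$. Now apply (A.3). ∎

We record two consequences for $\nu_z=\mathcal G(I-P_z)^{-1}$. By (B4), $\|P_z^{(1)}q\|\le C(\|q\|_\mu+|\mathcal Gq|)$. Since $\nu_z=\mathcal G+\nu_zP_z$, the same bound holds for $|\nu_z(q,0)|$.

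If $\theta=0$, it follows that $\nu_z(q,0)=E_\mu\{\omega_z(W)q(W)\}$, where $z\mapsto\omega_z$ is analytic and bounded in $L^2(\mu)$. Also $\nu_z(0,u)=\nu_z(P_z^{(2)}u,0)$, and
$$E\Big\{\int_0^{X'}F(U^x)\,dx\,\Big|\,W\Big\}=E\{F(U)/\lambda(U)\mid W\}.$$
Therefore, when $\theta=0$,
$$\nu_zf=E_\mu(\boldsymbol\omega_z\Phi f),\qquad\boldsymbol\omega_z=\omega_z(W)\big(1,\ e^{-zX'}/\lambda(U)\big).\tag{A.4}$$
Under the conditions of either theorem, we thus have $\|\nu_z\|_*\le CN^\theta$. This holds uniformly on $\mathbb D$ and locally uniformly near it.

**Proof of Lemma 2.** For $\sigma>0$, (3) is immediate. For $\sigma=0$, move the arc to the left half of the circle $|z|=\varrho$. This adds the residue $(t+1)F(0)+F'(0)$, whose coefficients are bounded by Cauchy's formula. On the new path $|e^{zt}|\le1$, which gives (3). In both cases the Riemann–Lebesgue lemma supplies the limit at infinity required in $\mathbb B_\sigma$.

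The curve $H$ is continuous, and by Lemma 1 its Laplace transform is $(1+z)z^{-2}\Theta(z)$. By (2), $|\Theta(z)|\le C\tau(z)$. By (A.2), the transform is therefore integrable on vertical lines, and the inversion path may be moved to the one used in $\mathcal L_L$. By the Cauchy–Schwarz inequality, the part with $|\operatorname{Im}z|>L$ has norm at most $CL^{-1/2}$. ∎

### A.2 Proofs of Theorems 1–2 and Proposition 1

We use the following standard results.

- (Ibragimov, 1962.) If two $\sigma$-fields have $\phi$-mixing coefficient $\phi$, correlations between them are at most $2\phi^{1/2}$. Expanding in a basis extends this to Hilbert-valued variables.
- (Burkholder, 1988.) Hilbert-valued martingale differences satisfy $E\|\sum d_i\|^k\le C_kE(\sum\|d_i\|^2)^{k/2}$ for $k\ge2$.
- (McLeish, 1974.) If a martingale difference array has $E\max d_i^2\to0$ and $\sum d_i^2\to s^2$ in probability, then $\sum d_i\to N(0,s^2)$.
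- (Nikolskii's inequality.) If $F$ has Fourier transform supported in $[-L,L]$, then $\|F\|_\infty\le CL^{1/4}\|F\|_{L^4(\mathbb R)}$.
- (Tsirelson, 1975.) The norm of a nonzero centred Gaussian element of a separable Banach space has a continuous distribution.

**Proof of Theorems 1 and 2.** There are five steps. We fix the pilot, expand $\widehat\Theta$ at each frequency, bound the high frequencies, derive the Gaussian limit, and identify that limit.

*Step 1. Mixing and the pilot.* By (B2), $w\mapsto p(\cdot\,;w)$ is uniformly continuous in $L^1$. The total variation distances between the $k$-step laws and $\mu$ are therefore equicontinuous in the starting point. By (B3) they tend to zero on a dense set. Hence they tend to zero uniformly, and so geometrically.

It follows that $(O_i)$ is geometrically $\phi$-mixing, and its maximal correlations are summable. The law $\mu_i$ of $W_i$ lies between $c\mu$ and $C\mu$, since the transition kernel preserves these inequalities.

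Because $n_0$ transitions are discarded, we may treat the pilot as independent of the blocks, at a cost $o(1)$ in total variation.

**Lemma A.1.** *There are $\kappa=N^{-c}$, a sequence $\eta_0\to0$, and nonrandom functions $\eta(z)\ge\kappa$ with*
$$\sup_z\eta(z)\to0,\qquad\int_{\Gamma_{N^2}}\eta(z)\frac{|dz|}{1+|z|}\to0,$$
*such that the following hold with probability tending to one. They hold for all $z\in\Gamma_{N^2}$, and on the disc if $\sigma=0$.*

*(i) $\|\mathsf A^{1/2}f\|_\infty\le\kappa\|f\|$ and $\|\mathsf A^{-1/2}f\|^2\le C(\|f\|^2+m\|f\|_\mu^2)$ for all $f$.*

*(ii) $\|\mathsf A^{-1/2}(\widehat P_z-P_z)\|+\|P_z\mathsf A^{1/2}\|\le\eta(z)$.*

*(iii) The residual $b_z=(I-P_z)(\widehat f_z-f_z)$ equals $b_z'+b''$, where $\|\mathsf A^{-1/2}b_z'\|\le\eta(z)$ and $\|\mathsf A^{-1/2}b''\|\le\eta_0$. The element $b''$ has first component zero and does not depend on $z$.*

It suffices to prove the theorems along an arbitrary sequence of pilots with these properties. From now on the pilot is nonrandom. By (ii) and Lemma 1, $(I-\widehat P_z)^{-1}$ is bounded and analytic wherever we need it.

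*Step 2. Expansion at one frequency.* Put $|\ell|_{\mathsf A}=\|\ell\mathsf A^{1/2}\|$. Let $D_i[\ell]$ and $v_i[\ell]$ be the output of (4) with target $\ell$. With $\Sigma_i=E\Phi_i^*\Phi_i$, define the mean recursion, also started at zero in each block, by
$$\bar D_i[\ell]=\bar D_{i-1}[\ell](I-\mathsf A\Sigma_i)+\ell,\qquad\bar v_i[\ell]=\bar D_{i-1}[\ell]\,\mathsf A\Phi_i^* .$$
All these quantities are linear in $\ell$. A superscript $(j)$ denotes the value at the end of block $j$.

**Lemma A.2.** *In block $j$, (i) holds for any target $\ell$, even a random one, and (ii)–(iii) hold for nonrandom $\ell$.*

*(i) $|D^{(j)}[\ell]|_{\mathsf A}^2+\sum_{B_j}|v_i[\ell]|^2\le n_j^2|\ell|_{\mathsf A}^2$.*

*(ii) $\max_{B_j}|\bar D_i[\ell]|_{\mathsf A}^2+\sum_{B_j}E|\bar v_i[\ell]|^2\le Cn_j\|\ell\|_*^2$.*

*(iii) $E|D^{(j)}[\ell]-\bar D^{(j)}[\ell]|_{\mathsf A}^2+\sum_{B_j}E|v_i[\ell]-\bar v_i[\ell]|^2\le C\kappa^2n_j\|\ell\|_*^2$.*

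*(iv) Under the conditions of Theorem 1(iii), $N^{-1}\sum_iE|\bar v_i[\nu_z]-\boldsymbol\omega_z(O_i)|^2\to0$ for each $z\in\mathbb D$.*

The operators $\mathsf A$ and $\Sigma_i$ are block diagonal. Thus $v_{i1}$ depends only on the past and $W_i$, and $v_{i2}$ only on the past and $U_i$. Define
$$\delta_i^0=R_i(z)-\Phi_i\rho_z,\qquad\delta_i^1=(\Psi_i-\Phi_iP_z)f_z,\qquad\delta_i=\delta_i^0+\delta_i^1 .$$
Then $v_i\delta_i^0$ and $v_i(\Psi_i-\Phi_iP_z)$ are martingale differences. The same is true with $\bar v_i:=\bar v_i[\nu_z]$ in place of $v_i$. Moreover $\bar v_i$ is a function of $O_i$ alone, and
$$|\bar v_i|\le\kappa|\bar D_{i-1}[\nu_z]|_{\mathsf A}\le C\kappa N^{1/2+\theta}.\tag{A.5}$$

Fix $z$, and put $e_j=\widehat\nu_j-\nu$ and $a_j=n_j(E|e_j|_{\mathsf A}^2)^{1/2}$. Also put
$$\Delta_j=\sum_{B_j}(\nu-v_i\Phi_i)=D^{(j)}[\widehat\nu_j]-n_je_j,\qquad\mathcal E_j=\sum_{B_j}v_i(\Psi_i-\Phi_iP).$$
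Apply Lemma A.2(iii) to $\nu$ and Lemma A.2(i) to $e_j$. This gives
$$E|\Delta_j-\bar D^{(j)}[\nu]|_{\mathsf A}^2+\sum_{B_j}E|v_i-\bar v_i|^2\le C(\kappa^2n_jN^{2\theta}+a_j^2).\tag{A.6}$$

Substituting $\mathcal G=\nu(I-P)$ in (5) gives
$$n_je_{j+1}=\{\Delta_j(\widehat P-P)+\mathcal E_j\}(I-\widehat P)^{-1}.$$
The first term has $|\cdot|_{\mathsf A}$-norm at most $C\eta|\Delta_j|_{\mathsf A}$. For the second, use
$$(I-\widehat P)^{-1}\mathsf A^{1/2}=\mathsf A^{1/2}+(I-\widehat P)^{-1}\widehat P\mathsf A^{1/2}.$$
By Lemma A.1, this operator maps the unit ball into $\{\|f\|_\infty\le C\eta\}$. By (A.1), the second term is therefore a sum of martingale differences of $|\cdot|_{\mathsf A}$-norm at most $C\eta\Lambda_i|v_{i1}|$.

Since $n_{j+1}\le6n_j$, (A.6) and Lemma A.2(ii) yield
$$a_{j+1}\le C\eta\,(N^\theta n_j^{1/2}+a_j).$$
Also $e_1=\nu(\widehat P-P)(I-\widehat P)^{-1}$, so $a_1\le C\eta N^{1/2}$. As $\sum_jn_j^{1/2}\le CN^{1/2}$ and $\sup\eta\to0$, summation gives
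$$\sum_ja_j\le C\eta N^{1/2+\theta}.\tag{A.7}$$

Next, $\mathcal G(\widehat f-f)=\nu b$ and $\widehat\delta_i-\delta_i=(\Psi_i-\Phi_iP)(\widehat f-f)-\Phi_ib$. Hence
$$N'(\widehat\Theta-\Theta)=\sum_iv_i\delta_i+\sum_j\mathcal E_j(\widehat f-f)+\sum_j\Delta_jb .$$
From $\widehat f-f=b+(I-P)^{-1}Pb$ and Lemma A.1 we get $\|\widehat f-f\|_\infty\le C\eta$. Using orthogonality of martingale differences, (A.6) and (A.7), we obtain
$$\frac{N'}{N^{1/2+\theta}}(\widehat\Theta-\Theta)(z)=M(z)+\mathcal B(z)+\mathcal R(z),\qquad E|\mathcal R(z)|^2\le C\eta(z)^2,\tag{A.8}$$
where
$$M(z)=N^{-1/2-\theta}\sum_i\bar v_i\delta_i,\qquad\mathcal B(z)=N^{-1/2-\theta}\sum_j\bar D^{(j)}[\nu_z]\,b'' .$$
All three terms are analytic. By (3) and Lemma A.1, $E\|\mathcal L_{N^2}\mathcal R\|_\sigma\to0$.

Let $M^\flat$ be $M$ with its $i$th summand multiplied by $\varepsilon_i$. The same bounds show that $N^{-1/2-\theta}\sum\varepsilon_iv_i\widehat\delta_i-M^\flat$ has second moment at most $C\eta(z)^2$. Its inverse transform is therefore negligible too.

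*Step 3. High frequencies.* Applying (3) to $M$ or $\mathcal B$ would lose a factor $\log N$. We avoid this by using the density of the gap. For $z=\sigma+\mathrm i\xi$ and bounded $I\subset\{|\xi|\ge1\}$, put
$$\mathcal T_IF(t)=\frac1{2\pi}\int_Ie^{\mathrm i\xi t}\,\frac{1+z}{z^2}\,F(z)\,d\xi\qquad(t\in\mathbb R).$$
The frequencies in $I$ contribute at most $\|\mathcal T_IF\|_\infty$ to the norm in $\mathbb B_\sigma$.

Suppose $F$ depends only on $(z,W)$. Then $\mathcal T_I(e^{-zX'}F)(t)=e^{-\sigma X'}\mathcal T_IF(t-X')$. Since $X'$ has a bounded conditional density, Plancherel's theorem gives, for every $t$,
$$E\big\{|\mathcal T_I(e^{-zX'}F)(t)|^2\mid W\big\}\le C\int_I|F(z)|^2\,\xi^{-2}\,d\xi.\tag{A.9}$$
For integrated reward, let $\nu_z^{(2)}(q,u)=\nu_z(0,u)$. By (A.4), (A.9) and $\lambda\ge c$,
$$\sup_t\|\mathcal T_I\nu^{(2)}(t)\|_*^2\le C\int_I\xi^{-2}\,d\xi.\tag{A.10}$$

The term $\mathcal B$ occurs only for integrated reward, where $\theta=0$. By linearity and the block diagonal structure,
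$$\mathcal T_I\mathcal B(t)=N^{-1/2}\sum_j\bar D^{(j)}[\mathcal T_I\nu^{(2)}(t)]\,b'' .$$
By (A.10) and Lemma A.2(ii), this is at most $C\eta_0$ in modulus, uniformly in $t$ and $I$. For $|\xi|\le1$, use (3) and $|\mathcal B(z)|\le C\eta_0$. Hence $\|\mathcal L_{N^2}\mathcal B\|_\sigma\to0$.

Now split $M=M^0+M^1$ according to $\delta_i=\delta_i^0+\delta_i^1$. The first component of $f_z$ has norm at most $C\tau(z)$. Since $r$ is Hölder continuous, shifting $x$ by a half-period shows that $|\int_0^{X_i'}e^{-zx}r(U_i^x)\,dx|\le C\Lambda_i|\xi|^{-c}$. Thus $E|M^1(z)|\le C\{\tau(z)+|\xi|^{-c}\}$. By (A.2), this is integrable against $d\xi/|\xi|$ on $|\xi|\ge1$.

For $M^0$, take $I\subset\{2^k\le|\xi|<2^{k+1}\}$ and write $\mathcal T_IM^0(t)=\sum_i\zeta_i(t)$. The $\zeta_i(t)$ are martingale differences, and each is a function of $O_i$. We claim that
$$|\zeta_i(t)|\le C\kappa,\qquad\int_{\mathbb R}\sum_iE|\zeta_i(t)|^2dt\le C2^{-k},\qquad\sup_t\sum_iE|\zeta_i(t)|^2\le C2^{-k}.\tag{A.11}$$
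The first bound follows from (A.5), since $\delta_i^0$ is bounded on the line. The second follows from Plancherel's theorem and Lemma A.2(ii). For the third there are two cases.

- For cumulative reward, $\zeta_i(t)$ is $N^{-1/2-\theta}R_i\,\mathcal T_I(e^{-zX_i'}\bar v_i)(t)$ minus its conditional mean given $W_i$. Apply (A.9) and then Lemma A.2(ii).
- For integrated reward, $\zeta_i(t)=N^{-1/2}\,\bar v_{i2}[\mathcal T_I\nu^{(2)}(t)]\,\{R_i-r(U_i)\}$. Apply Lemma A.2(ii) and then (A.10).

Burkholder's inequality and the summable correlations give
$$E\Big|\sum_i\zeta_i(t)\Big|^4\le CE\Big(\sum_i|\zeta_i(t)|^2\Big)^2\le C\Big(\sum_iE|\zeta_i(t)|^2\Big)^2+C\sum_iE|\zeta_i(t)|^4 .$$
By (A.11), the integral of this over $t$ is at most $C2^{-k}(2^{-k}+\kappa^2)$. Nikolskii's inequality then gives
$$E\|\mathcal T_IM^0\|_\infty\le C(2^{-k/4}+\kappa^{1/2}).$$
There are $O(\log N)$ dyadic ranges below $N^2$, and $\kappa^{1/2}\log N\to0$. Consequently
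$$\lim_{L\to\infty}\ \limsup_{N\to\infty}\ \sup_{L\le L'\le N^2}E\|(\mathcal L_{L'}-\mathcal L_L)M\|_\sigma=0.\tag{A.12}$$
The same holds for $M^\flat$. Independent multipliers preserve the martingale property and the mixing, and they multiply fourth moments by three.

Combining these results with Lemma 2, we have
$$N^{1/2-\theta}(\widehat H-H,\ H^\flat)=(\mathcal L_{N^2}M,\ \mathcal L_{N^2}M^\flat)+o_p(1)\quad\text{in }\mathbb B_\sigma^2.\tag{A.13}$$

*Step 4. Gaussian limits and coverage.* The function $M$ is analytic near $\mathbb D$, with second moment locally bounded uniformly in $N$. By Cauchy's estimate, $M$ is tight in $C(\Gamma_L)$ for each $L$, and its covariance functions are equicontinuous. Every subsequence therefore has a further subsequence along which the covariances of the real and imaginary parts converge on every $\Gamma_L$. We work along it.

Let $M^{\flat\flat}$ be a second bootstrap version, with independent multipliers. Any real linear combination of finitely many values of $M,M^\flat,M^{\flat\flat}$ is a martingale sum $\sum d_i$. By (A.5) and Lemma A.2(ii), $\sum Ed_i^4\le C\kappa^2$. By mixing, also $\operatorname{Var}(\sum d_i^2)\le C\kappa^2$. McLeish's theorem applies. The three processes are uncorrelated and have the same covariance, so on each $\Gamma_L$ they converge to independent copies of one centred Gaussian process.

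By the proof of Lemma 2, $\mathcal L_L$ extends to a bounded linear map on $C(\Gamma_L)$. By (A.12), the limit laws of the images form a Cauchy sequence in the bounded Lipschitz metric as $L\to\infty$. Hence (A.13) shows that $N^{1/2-\theta}(\widehat H-H)$ and its two bootstrap versions converge jointly to independent copies of a centred Gaussian element $\mathbb G$. This proves (i).

For bounded continuous $h$, joint convergence of the two bootstrap versions shows that $E\{h(N^{1/2-\theta}H^\flat)\mid\text{data}\}$ has mean tending to $Eh(\mathbb G)$ and variance tending to zero. So the conditional bootstrap law converges in probability to the law of $\mathbb G$. If $\mathbb G[\gamma^t]$ has positive variance, the coverage statement in (ii) follows from Tsirelson's theorem. The studentized limit follows too, because $H^\flat[\gamma^t]$ is conditionally normal.

It remains to bound this variance from below. Let $z_0=\log(1/\gamma)>\sigma$. Then
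$$(\mathcal L_LM)[\gamma^t]=\frac{z_0}{2\pi\mathrm i}\int_{\sigma-\mathrm iL}^{\sigma+\mathrm iL}\frac{(1+z)M(z)}{z^2(z_0-z)}\,dz .$$
As an $L^2$-valued function, $M$ is analytic and bounded on $\mathbb D$, uniformly in $N$. Closing the path to the right gives
$$N^{1/2-\theta}(\widehat V_\gamma-V_\gamma)=(1+1/z_0)M(z_0)+o_p(1).\tag{A.14}$$
By (A.3), the first component of $\delta_i$ at $z_0$ is $\delta_\gamma$ or $\delta_{\mathcal I,\gamma}$. The assumption in (ii) gives $E(\bar v_i\delta_i)^2\ge cE\bar v_{i1}^2$; for integrated reward, first condition on $U_i$. McLeish's theorem applies to $M(z_0)$ as above, so it suffices to prove $\sum_iE\bar v_{i1}^2\ge cN^{1+2\theta}$.

Fix a small $\epsilon>0$. For large $N$ there is $f=(q,0)$ with
$$\|q\|_\mu\le1,\qquad\|q\|^2\le\epsilon N,\qquad|\nu_{z_0}f|\ge c(\epsilon N)^\theta .$$
Indeed, $\nu_{z_0}f=z_0(1+z_0)^{-1}\mathcal G(I-K_{z_0})^{-1}q$ by (A.3). If $\theta=0$, take $q=1$. If $\theta>0$, this expression is $z_0(1+z_0)^{-1}\mathcal Gq+O(\|q\|_\mu)$, so take a near-maximizer in (B4).

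Summing the mean recursion gives
$$\sum_iE\{\bar v_{i1}q(W_i)\}=N'\nu_{z_0}f-\sum_j\bar D^{(j)}[\nu_{z_0}]f .$$
The left side is at most $C(N\sum_iE\bar v_{i1}^2)^{1/2}$ in modulus. By Lemmas A.1(i) and A.2(ii), the right side is at least $N^{1+\theta}\{c\epsilon^\theta-C\epsilon^{1/2}-o(1)\}$ in modulus. Since $\theta<1/2$, a small $\epsilon$ completes the proof of (ii).

*Step 5. The limit and efficiency.* Assume the conditions of (iii), and put $\psi_z(O_i)=\boldsymbol\omega_z(O_i)\delta_i$. By Lemma A.2(iv), for each $z\in\mathbb D$,
$$E\Big|M(z)-N^{-1/2}\sum_i\psi_z(O_i)\Big|^2\to0,$$
and this quantity is bounded uniformly in $z$. By (A.3) and (A.4), $(1+1/z_0)\psi_{z_0}$ equals $\varphi_\gamma$, or $\varphi_{\mathcal I,\gamma}$. We write $\varphi_\gamma$ for both.

By (A.14), $\widehat V_\gamma$ has influence function $\varphi_\gamma$. The densities $d\mu_i/d\mu$ are bounded, and their average tends to one in $L^1(\mu)$. So every subsequential limit $\mathbb G$ has the stated covariance. The functionals $F\mapsto F[\gamma^t]$ separate the points of $\mathbb B_\sigma$, so they determine the law of $\mathbb G$. The whole sequence therefore converges.

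By dominated convergence, $\mathcal L_LM(t)$ is asymptotically linear with influence function $\mathcal L_L\psi(t)$. The $L^2$ norm of $(\mathcal L_{L'}-\mathcal L_L)\psi(t)$ is the standard deviation of the Gaussian limit of $(\mathcal L_{L'}-\mathcal L_L)M(t)$. By (A.12) and Fatou's lemma, $e^{-\sigma t}\mathcal L_L\psi(t)$ is therefore Cauchy in $L^2$, uniformly in $t$. The limit $\varphi^t$ of $\mathcal L_L\psi(t)$ is the influence function of $\widehat H(t)$. It is continuous in $t$ and satisfies $E(\varphi^t\mid W)=0$. The contour calculation before (A.14) gives $z_0\int e^{-z_0t}\varphi^t\,dt=\varphi_\gamma$.

Now multiply the transition law by $1+\vartheta\varsigma(O)$, where $\varsigma$ is bounded and $E(\varsigma\mid W)=0$. At $\vartheta=0$, the derivative of $E(F\mid W)$ is $E(F\varsigma\mid W)$, and the derivative of $r(U)$ is $E[\{R-r(U)\}\varsigma\mid U]$. Differentiating the resolvent formula in the proof of Lemma 1 gives $\dot V_\gamma=E_\mu\varphi_\gamma\varsigma$.

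Since $\sup_wE(e^{-X'}\mid W=w)<1$, the series over visits that defines the perturbed $H(t)$ is analytic for small complex $\vartheta$, continuous in $t$, and bounded by $Ce^t$. Hence $\dot H(t)$ and $E_\mu\varphi^t\varsigma$ are continuous functions with the same Laplace transform for large $z_0$. They are therefore equal.

Thus $\varphi_\gamma$ and $\varphi^t$ are gradients, and they lie in the closure of the scores. These submodels are locally asymptotically normal with information $E_\mu\varsigma^2$, by the martingale central limit theorem. The estimators are therefore regular and attain the variance bound of the convolution theorem (van der Vaart and Wellner, 1996, Section 3.11). ∎

**Proof of Proposition 1.** Let $C_1,C_2$ be disjoint nonempty closed absorbing sets, and choose $w_l\in C_l$. Take $\mathcal G=p(\cdot\,;w_1)$, which has $\theta=0$ by the first part of (B4). Take $R=h(W)$ for a smooth $h:\mathbb W\to[0,1]$ equal to $0$ on $C_1$ and $1$ on $C_2$. Under $p$, every value is zero.

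Under the mixture, each transition is drawn from $p(\cdot\,;w_2)$ with probability $\epsilon=1/(2N)$. After this has happened once, the target chain stays in $C_2$. By Jensen's inequality, $E(e^{-zX'}\mid W)\ge e^{-Cz}$ for either component. Hence
$$zV_{e^{-z}}\ge z\sum_{1/z\le k\le2/z}e^{-Cz(k+1)}\{1-(1-\epsilon)^k\}\ge c\min\{1,1/(Nz)\}.$$
The two laws of the data are within $N\epsilon=1/2$ in total variation. So under one of them the estimation error is at least half this difference with probability at least $1/4$. ∎

### A.3 Proof of Lemmas A.1–A.2

**Proof of Lemma A.1.** Let $\widehat\Sigma=n_0^{-1}\sum_{i\le n_0}\Phi_i^*\Phi_i$. By mixing, $m\|\widehat\Sigma-E\widehat\Sigma\|=O_p(N^{-1/8})$. Also $c\Sigma\preceq E\widehat\Sigma\preceq C\Sigma$. So, with probability tending to one,
$$c\bar{\mathsf A}\preceq\mathsf A\preceq C\bar{\mathsf A},\qquad\bar{\mathsf A}=(I+m\Sigma)^{-1}.$$

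Suppose $\|f\|^2+m\|f\|_\mu^2\le1$, and a component of $f$ has modulus $h$ at some point. By Hölder continuity, its modulus exceeds $h/2$ on a ball of radius $ch^C$. The ball condition then gives $h^{C}\le C/m$. This proves (i), with $\kappa=N^{-c}$ for a small $c<1/16$.

Define
$$\Xi_z=\frac1{n_0}\sum_{i\le n_0}\Phi_i^*(\Psi_i-\Phi_iP_z),\qquad\Xi_z'=\frac1{n_0}\sum_{i\le n_0}\Phi_i^*\{R_i(z)-\Phi_i\rho_z\}.$$
These are analytic averages of martingale differences; we regard $\Xi_z$ as a Hilbert–Schmidt operator. By (A.1) and Burkholder's inequality, their 32nd moments are $O(n_0^{-16})$ on $\operatorname{Re}z\ge-3\varrho$. By Cauchy's formula, the same bound holds for their suprema over a disc of radius $\varrho$ centred on the segment. Since $O(N^2)$ such discs suffice,
$$m\sup_z(\|\Xi_z\|+\|\Xi_z'\|)=O_p(N^{1/8+1/16-1/4})=o_p(\kappa).$$

From $m\mathsf A\widehat\Sigma=I-\mathsf A$ we obtain
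$$\widehat P_z-P_z=\mathsf A(m\Xi_z-P_z),\qquad b_z=\mathsf A\{m\Xi_z'-\rho_z+(m\Xi_z-P_z)\widehat f_z\}.$$
Set
$$\eta(z)=\kappa+C\big(\|\bar{\mathsf A}^{1/2}P_z\|+\|P_z\bar{\mathsf A}^{1/2}\|+\|\bar{\mathsf A}^{1/2}(\rho_{z,1},0)\|\big).$$
The ball condition makes $\Sigma$ injective, so $\bar{\mathsf A}^{1/2}\to0$ strongly. By (A.2) and continuity, the $P_z$ form a relatively compact family of compact operators, and the $\rho_{z,1}$ form a relatively compact set. Hence $\sup\eta\to0$. The integral of $\eta$ tends to zero by dominated convergence, because $\eta-\kappa\le C\tau$ and $\kappa\log N\to0$.

The identity for $\widehat P_z-P_z$ now gives (ii), and hence $\sup\|\widehat f_z\|\le C$. The identity for $b_z$ gives (iii), with $b_z'$ and $b''$ its two components. The second component involves only $r$ and the pilot residuals $R_i-r(U_i)$, so we may take $\eta_0=\kappa+C\|\bar{\mathsf A}^{1/2}(0,r)\|$. For cumulative reward $b''=0$. ∎

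**Proof of Lemma A.2.** Number the block $1,\dots,n_j$ and put $F_i=\Phi_i\mathsf A^{1/2}$. For large $N$, $\|F_i\|\le\kappa\le1/2$.

(i) The vector $x_i=D_i\mathsf A^{1/2}$ satisfies $x_i=x_{i-1}(I-F_i^*F_i)+\ell\mathsf A^{1/2}$, and $v_i=x_{i-1}F_i^*$. Therefore
$$\|x_{i-1}(I-F_i^*F_i)\|^2\le\|x_{i-1}\|^2-|v_i|^2 .$$
It follows that $\|x_i\|\le i|\ell|_{\mathsf A}$, and then
$$\|x_i\|^2\le\|x_{i-1}\|^2-|v_i|^2+(2i-1)|\ell|_{\mathsf A}^2 .$$
Summing over $i$ gives (i).

(ii) More generally, let $x_i=x_{i-1}(I-EF_i^*F_i)+\ell_i\mathsf A^{1/2}$, with $x_0$ and $\ell_i$ nonrandom. Put $s_i^2=E|x_{i-1}F_i^*|^2$. Since $\Sigma_i\succeq c\Sigma$,
$$|\ell_i\mathsf A^{1/2}x_{i-1}^*|\le\|\ell_i\|_*\big(Cs_i+N^{-1/2}\|x_{i-1}\|\big).$$
Also $\|x_i-x_{i-1}\|^2\le2\kappa^2s_i^2+C\|\ell_i\|_*^2$. Expanding the square gives
$$\|x_i\|^2\le(1+1/N)\|x_{i-1}\|^2-s_i^2+C\|\ell_i\|_*^2 .$$
Because $n_j\le N$,
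$$\max_i\|x_i\|^2+\sum_{B_j}s_i^2\le C\Big(\|x_0\|^2+\sum_{B_j}\|\ell_i\|_*^2\Big).\tag{A.15}$$
Taking $x_0=0$ and $\ell_i=\ell$ gives (ii).

(iii) Now let $x_i=(D_i-\bar D_i)\mathsf A^{1/2}$, and put
$$d_i=v_i-\bar v_i=x_{i-1}F_i^*,\qquad\chi_i=\bar v_iF_i-E(\bar v_iF_i).$$
Then $x_i-x_{i-1}=-d_iF_i-\chi_i$, whose squared norm is at most $|d_i|^2+2\|\chi_i\|^2$. Hence
$$\|x_i\|^2\le\|x_{i-1}\|^2-|d_i|^2+2\|\chi_i\|^2-2\operatorname{Re}\langle x_{i-1},\chi_i\rangle.\tag{A.16}$$
Put $\mathsf x^2=E\|x_{n_j}\|^2+\sum_{B_j}E|d_i|^2$ and $\mathsf y^2=\sum_{B_j}E\|\chi_i\|^2$.

The increment $x_l-x_{l-1}$ depends only on $O_1,\dots,O_l$, while $\chi_i$ is a centred function of $O_i$. By Ibragimov's inequality,
$$\sum_{B_j}|E\langle x_{i-1},\chi_i\rangle|\le C\sum_{l<i}e^{-c(i-l)}\big(E\|x_l-x_{l-1}\|^2\,E\|\chi_i\|^2\big)^{1/2}\le C(\mathsf x+\mathsf y)\,\mathsf y .$$
Summing (A.16) gives $\mathsf x^2\le2\mathsf y^2+C(\mathsf x+\mathsf y)\mathsf y$, and so $\mathsf x\le C\mathsf y$. Finally $\mathsf y^2\le\kappa^2\sum_{B_j}E|\bar v_i|^2$, and (ii) completes the proof of (iii).

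(iv) Fix $h$ in the Hilbert space. The vectors $x_i=\bar D_i[\nu_z]\mathsf A^{1/2}-h^*\mathsf A^{-1/2}$ satisfy the recursion in (ii) with $\ell_i=\nu_z-h^*\Sigma_i$. Moreover
$$x_{i-1}F_i^*=\bar v_i-(\Phi_ih)^*,\qquad\|x_0\|^2\le(1+m)\|h\|^2 .$$
Let $\epsilon^2=E_\mu|\boldsymbol\omega_z-(\Phi h)^*|^2$. By (A.4),
$$\|\ell_i\|_*\le\epsilon+\|h\|\,\|d\mu_i/d\mu-1\|_\mu .$$
The sum of the squares $\|d\mu_i/d\mu-1\|_\mu^2$ is zero for a stationary start. Otherwise it is $O(n)=o(N)$, by bounded densities and geometric convergence.

Summing (A.15) over the blocks gives
$$N^{-1}\sum_iE|\bar v_i-\boldsymbol\omega_z(O_i)|^2\le C\epsilon^2+C\|h\|^2\{Jm/N+o(1)\}.$$
Each component space is dense in its $L^2$ space, so $\epsilon$ can be made arbitrarily small. ∎
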